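\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}

\title{Two Noisy Modalities Identify\\ Causally Dependent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal contrastive learning is known to recover, as one block, the latent factors that two modalities share exactly. We study the case in which nothing is shared exactly. The factors depend on each other in an unknown way, both modalities perceive each factor through unknown noise, and each modality is then transformed by an arbitrary injective map. We show that such data can identify the \emph{individual} factors and their causal structure. For finitely valued factors, under a condition on the noise that holds for Gaussian errors, random omissions and generic channels with more outputs than inputs, an explicit procedure turns any optimal InfoNCE critic into one representation per factor. The number of factors, their cardinalities and all their conditional independences are identified. So is their joint law with the observations, unless two values of a factor predict the other factors identically. For continuous factors, we identify the number of factors, their noisy readings and their conditional independences under nonparametric bounded noise. In both cases, a faithful causal graph is determined up to Markov equivalence. The results require no interventions, sparsity, smoothness of the mixing or third modality.
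\end{abstract}

\section{Introduction}

An image and its caption are two imperfect records of one scene. Contrastive learning \citep{Oord2018} extracts representations from such pairs, and one explanation of its success is that it recovers the latent factors of the scene. \citet{Daunhawer2023}, building on \citet{Kuegelgen2021}, gave this explanation a precise form for heterogeneous modalities. Their result concerns continuous \emph{content} factors, of known number, that take exactly the same value in both modalities. It identifies them as a block, that is, up to an arbitrary invertible map.

\citet{Daunhawer2023} ask what happens when factors are only stochastically shared, when their number is unknown, and when they are discrete. Behind these questions lies the aim of causal representation learning: to find the individual factors and the causal relations between them. Block-identifiability says nothing about either, since an invertible map can mix all factors and change their causal graph.

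We consider dependent factors that \emph{both} modalities observe with noise. Two obstacles arise. First, the factors are not functions of the data, and a hidden variable with only two conditionally independent measurements is in general not identifiable. Second, the usual proofs in nonlinear independent component analysis (ICA) write a log-density ratio as a sum over factors. Here the hidden factors are integrated out inside the logarithm, and their dependence destroys that sum.

Our approach is to use features of the optimal contrastive critic that the law of the factors cannot affect. For discrete factors, the feature is the linear span of the sections of the critic. This span defines a reweighting of the data under which the noisy readings of the factors become independent, and the reweighting can be computed before the factors are known. The problem then becomes a multiplicative form of ICA, which we solve algebraically. For continuous factors with bounded noise, the feature is the set on which the critic vanishes.

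Section~\ref{sec:prelim} gives background and Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the three theorems, and Section~\ref{sec:examples} examines their assumptions on examples. Related work and limitations follow in Sections~\ref{sec:related} and~\ref{sec:discussion}. All proofs are in Appendix~\ref{app:theory}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Identifiability}

We observe the law of a pair $(x_1,x_2)$, with marginals $P_1$ and $P_2$. A \emph{rival} of the true latent variable model is any model that produces the same law. Its ingredients are marked by primes. A quantity is identified within a class of models if all rivals in the class agree on it. With a single modality, nonlinear mixtures are not identifiable even for independent factors \citep{Hyvarinen1999}. With two views, \citet{Gresele2019} recover noisy versions of independent factors up to component-wise maps. We seek a conclusion of this kind for dependent factors, together with the dependence structure of the noise-free factors.

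\subsection{Contrastive learning}

A \emph{critic} is a measurable function $h(x_1,x_2)\ge0$, typically $h=\exp\{\mathrm{sim}(g_1(x_1),g_2(x_2))\}$ for two encoders and a similarity. For $K\ge2$ independent pairs $(x_1^k,x_2^k)$, the symmetrized InfoNCE loss is
\[
\mathcal L(h)=-\frac12\,\E\left[\log\frac{h(x_1^1,x_2^1)}{\sum_{k}h(x_1^k,x_2^1)}+\log\frac{h(x_1^1,x_2^1)}{\sum_{k}h(x_1^1,x_2^k)}\right],
\]
where a vanishing numerator incurs infinite loss. A critic is \emph{optimal} if it minimizes $\mathcal L$ among all critics. We use the following standard fact \citep{Oord2018,Ma2018}, in a form that allows zeros.

\begin{lemma}\label{lem:critic}
Suppose that $(x_1,x_2)$ has a density $\kappa$ with respect to $P_1\otimes P_2$. Then $\kappa$ is optimal, and every optimal critic $h$ satisfies $\kappa(x_1,x_2)=h(x_1,x_2)/\int h(\cdot,x_2)\,dP_1$ almost everywhere.
\end{lemma}

\section{Generative process}
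\label{sec:model}

\subsection{Latent variable model}

All spaces are standard Borel. The \emph{factors} $z=(z_1,\dots,z_n)$ have a joint law $p$, which may come from any causal model. In modality $v\in\{1,2\}$, factor $i$ passes through a Markov kernel $k^v_i$, called a \emph{sensor}, and produces a \emph{reading} $s_i^v$:
\begin{equation}\label{eq:model}
z\sim p,\qquad s^v_i\sim k^v_i(\cdot\mid z_i),\qquad x_v=f_v(s^v_1,\dots,s^v_n,m_v).
\end{equation}
The $2n$ readings are conditionally independent given $z$. The modality-specific variables $m_1,m_2$ are independent of each other and of the factors and readings. The mixing functions $f_1,f_2$ are measurable and injective, so the readings of modality $v$ are measurable functions of $x_v$. Every ingredient, including $n$, is unknown.

This is the analogue of the symmetric process of \citet[Appendix~A.2]{Daunhawer2023} with no content and with a separate perturbation of each shared factor.

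\subsection{Relation between modalities}

We consider two regimes. In the first, the factors are discrete, while the readings may take values in any space.

\begin{assumption}[Discrete factors]\label{as:discrete}
Factor $z_i$ takes $r_i$ values, where $2\le r_i<\infty$, and all $R=\prod_i r_i$ configurations have positive probability. For each sensor, the $r_i$ laws $k^v_i(\cdot\mid a)$ are linearly independent.
\end{assumption}

Under this assumption, $\kappa(x_1,x_2)=\sum_z P(z\mid x_1)P(z\mid x_2)/p(z)$. An optimal critic is therefore realized by nonnegative encoders of any size at least $R$, with similarity $\log\langle\cdot,\cdot\rangle$.

The \emph{likelihood vector} $\ell^v_i\in\R^{r_i}$ lists the densities of the laws $k^v_i(\cdot\mid a)$ with respect to their sum, evaluated at $s^v_i$. Its entries add up to one. It is the minimal sufficient statistic of the reading, so it retains exactly the part of $s_i^v$ that is informative about $z_i$.

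\begin{assumption}[Connected and prime sensors]\label{as:sensor}
Every likelihood vector $\ell=\ell_i^v$, with $r=r_i$, has the following properties.
\begin{enumerate}[(i)]
\item It is \emph{connected}: the only $r\times r$ matrices for which $\ell$ is almost surely an eigenvector are the multiples of the identity.
\item It is \emph{prime}: there is no linear isomorphism $T:\R^r\to\R^{d_1}\otimes\R^{d_2}$ with $d_1,d_2\ge2$ such that $T\ell=a\otimes b$ almost surely, where the random lines $\R a$ and $\R b$ are independent under some probability measure equivalent to the law of $\ell$.
\end{enumerate}
\end{assumption}

Condition (i) says that $\ell$ is not confined to the union of two complementary proper subspaces. A noiseless sensor violates it. Condition (ii) fixes what counts as one factor: a sensor should not be two sensors operating in parallel. It is automatic when $r_i$ is a prime number. For a binary factor, the whole assumption says that the likelihood ratio takes at least three values.

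In the second regime, factors and readings are real numbers.

\begin{assumption}[Continuous factors]\label{as:cont}
The vector $z\in\R^n$ has a density $p$, and the marginal $p_A=\int p\,dz_{A^c}$ is positive, finite and continuous for every nonempty $A\subseteq\{1,\dots,n\}$. Each sensor has a jointly measurable Lebesgue density with
\[
k^v_i(s\mid z_i)>0\iff\alpha^v_i(z_i)<s<\beta^v_i(z_i),
\]
where $\alpha_i^v<\beta_i^v$ are increasing homeomorphisms of $\R$.
\end{assumption}

This includes additive noise whose density is positive exactly on a bounded open interval. The width and shape of the noise may also vary with the factor, and the noise need not be small.

\section{Identifiability results}
\label{sec:results}

We first say what it means to identify individual factors.

\begin{definition}[Component-wise agreement]
A rival \emph{agrees component-wise} with the true model if $n'=n$ and, after a single reordering of its factors, the following holds for all $i$ and both $v$. In the discrete regime, $\ell'^{\,v}_i$ is almost surely an invertible function of $\ell^v_i$. In the continuous regime, the same is true of $s'^{\,v}_i$ and $s^v_i$.
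\end{definition}

Our first theorem recovers the components within one modality, whose index we suppress.

\begin{theorem}[Individual factors]\label{th:factors}
Let the true model satisfy Assumptions~\ref{as:discrete} and~\ref{as:sensor}, and fix a modality.
\begin{enumerate}[(i)]
\item Given any optimal critic and the marginals $P_1,P_2$, the procedure of Appendix~\ref{app:factors} returns $n$ and, in some order, the cardinalities $r_i$ and the functions $x\mapsto\R\,\Lambda_i\ell_i$. Here the $\Lambda_i$ are constant invertible matrices, so the $i$-th output is an invertible function of $\ell_i$.
\item For every rival that satisfies Assumption~\ref{as:discrete}, there are a partition of $\{1,\dots,n\}$ into nonempty sets $B_1,\dots,B_{n'}$ and invertible matrices $T_j$ such that, almost surely,
\[
\ell'_j\ \propto\ T_j\bigotimes_{i\in B_j}\ell_i\qquad(j=1,\dots,n').
\]
\end{enumerate}
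\end{theorem}

Thus a rival can merge true factors, but it cannot split or mix them. The theorem needs very little from the other modality. The proof uses only that it is conditionally independent of $x$ given $z$ and that its $R$ conditional laws are linearly independent. It could be an unstructured auxiliary variable.

The procedure has three parts. It first reweights the data so that the readings become independent. After whitening, the learned features are then a tensor product of independent vectors, seen in an unknown basis. Next, a fourth-order moment operator yields matrices that are sums of terms acting on one factor each. Finally, the commutation relations of these matrices reveal the tensor factors.

We now pass from the readings to the hidden factors. Call two values $a,b$ of $z_i$ \emph{twins} if $p(z_{-i}\mid z_i=a)=p(z_{-i}\mid z_i=b)$, where $z_{-i}$ collects the other factors. Let $\bar z_i$ be the equivalence class of $z_i$ under this relation. For $n\ge2$, almost every $p$ has no distinct twins.

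\begin{theorem}[Discrete causal model]\label{th:causal}
Let the true model satisfy Assumptions~\ref{as:discrete} and~\ref{as:sensor}. Consider a rival that satisfies Assumption~\ref{as:discrete} and either satisfies Assumption~\ref{as:sensor} or has $n'\ge n$ factors. Then:
\begin{enumerate}[(i)]
\item The rival agrees component-wise with the true model.
\item The vectors $z$ and $z'$ satisfy the same conditional independence relations.
\item Up to renaming the values of each factor, $(\bar z,x_1,x_2)$ and $(\bar z',x_1,x_2)$ have the same law. If $p$ has no distinct twins, the same holds for $(z,x_1,x_2)$ and $(z',x_1,x_2)$.
\end{enumerate}
\end{theorem}

Without twins, even the posterior of each factor given an observation is therefore identified. Two modalities suffice because the other factors serve as a third measurement of $z_i$.

\begin{theorem}[Continuous causal model]\label{th:cont}
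Let the true model and a rival satisfy Assumption~\ref{as:cont}. Then:
\begin{enumerate}[(i)]
\item The rival agrees component-wise with the true model, through homeomorphisms of $\R$.
\item The vectors $z$ and $z'$ satisfy the same conditional independence relations.
\item Suppose that, for every $i$, the map $\nu\mapsto\int p(z_{-i}\mid z_i)\,\nu(dz_i)$ is injective on probability measures. Then $z'$ has the law of $(\psi_1(z_1),\dots,\psi_n(z_n))$ for some homeomorphisms $\psi_i$ of $\R$.
\end{enumerate}
\end{theorem}

The condition in (iii) holds, for example, for a nondegenerate Gaussian vector in which no coordinate is independent of the rest. By Lemma~\ref{lem:critic}, everything identified in Theorems~\ref{th:causal} and~\ref{th:cont} is determined by an optimal critic and the marginals. In particular, if $z$ is Markov and faithful to a directed acyclic graph, part (ii) of either theorem identifies that graph up to Markov equivalence.

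\section{Examples}
\label{sec:examples}

\subsection{Noise models}

Assumption~\ref{as:sensor} holds for familiar sensors.

\begin{proposition}\label{prop:sensors}
A sensor with $r$ linearly independent conditional laws is connected and prime in each of the following cases.
\begin{enumerate}[(i)]
\item Its reading lies in an open interval of $\R$, and the conditional laws have real-analytic densities there.
\item Its likelihood vector takes finitely many values, at least $r+1$, and any $r$ of these are linearly independent.
\end{enumerate}
\end{proposition}

Case (i) includes Gaussian, logistic and Cauchy noise of any positive scale, added to distinct levels. For Gaussian noise, $\ell$ is an injective function of the reading, so Theorem~\ref{th:factors} recovers the reading itself. Case (ii) includes almost every channel with a given finite number of outputs greater than $r$. It also includes the erasure channel, which reports the factor exactly or, with a fixed probability in $(0,1)$, omits it.

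For instance, let a scene have dependent categorical attributes, with every combination possible. Let the image be any injective rendering of their Gaussian perturbations and of independent nuisance variables. Let the caption be any injective encoding of a list from which each attribute is independently omitted at random. Theorems~\ref{th:factors} and~\ref{th:causal} apply to these image/text pairs.

\subsection{Violations of the assumptions}

\paragraph{No noise.}
If $s^1=s^2=z$, any permutation of the $R$ configurations gives a rival with $n$ factors. Only the block is identified. Connectedness therefore cannot be dropped: the noise is what makes the individual factors visible.

\paragraph{Continuous factors with unbounded noise.}
Let $z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ not diagonal, and add standard Gaussian noise in each modality. Choose an orthogonal $O$ such that $O\Sigma O^\top$ is diagonal. Then $z'=Oz$ and $s'^{\,v}=Os^v$ define a rival with independent factors. Neither the components nor the graph are identified. Our theorems cover the same noise with finitely valued factors, and the same factors with bounded noise.

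\paragraph{Twins.}
Let $a\ne b$ be twin values of a factor, with probabilities $\pi_a,\pi_b$ and sensor laws $k^v_a,k^v_b$. If $dk^2_a/dk^2_b$ exists and is bounded, then for small $\varepsilon>0$ the identity
\[
\pi_a\,k^1_a\otimes k^2_a+\pi_b\,k^1_b\otimes k^2_b=(\pi_ak^1_a+\varepsilon k^1_b)\otimes k^2_a+k^1_b\otimes(\pi_bk^2_b-\varepsilon k^2_a)
\]
gives a rival in which $a$ has probability $\pi_a+\varepsilon$. The restriction to $\bar z$ in Theorem~\ref{th:causal}(iii) is thus needed.

\section{Related work}
\label{sec:related}

\paragraph{Multi-view and multimodal identifiability.}
\citet{Yao2024} extend block-identifiability to many views and isolate factors through the pattern in which views share them exactly. \citet{Brehmer2022} identify causal variables from pairs that differ by an intervention. Component-wise results from observational multimodal data are obtained by \citet{Morioka2024}, using pairwise potentials, by \citet{Sun2025}, using sparse cross-modal edges, and by \citet{Benhamza2026}, under partial sharing of the latents. \citet{Matthes2023} allow dependent factors when the perturbation has a known distance-based form. \citet{Han2026} identify signal subspaces by nonlinear multi-view CCA. \citet{Zheng2025} address general noise through the approach of \citet{Hu2008}. They assume three conditionally independent groups of observations and separate components by sparsity or distribution shifts. The closest model to ours is that of \citet{Gresele2019} with two noisy views, where the factors are independent. To our knowledge, no earlier result identifies dependent factors and their graph in model~\eqref{eq:model} with unknown nonparametric noise on both sides.

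\paragraph{Discrete latent variables.}
The results of \citet{Kruskal1977}, \citet{Allman2009} and \citet{Kivva2021} assume that conditionally independent measurements are observed separately. \citet{Kivva2022} allow mixing, for Gaussian mixtures and piecewise affine maps. For binary factors without mixing, \citet{Gu2022} shows that two measurements per factor suffice when each factor depends on the others. Theorem~\ref{th:causal} rests on this ``blessing of dependence'' and on simultaneous diagonalization as in \citet{Chang1996}. Our contribution is to recover the measurements, their number and their pairing from arbitrary injective mixtures.

\paragraph{Proof techniques.}
Our reweighting is the sensitivity function of \citet{Langberg2010}. We use the fact that it is multiplicative under tensor products. Removing products of earlier eigenfunctions to expose new sources is an idea of \citet{Sprekeler2014}, which we apply to matrix algebras. The linear system that separates the factors adapts the center of a form \citep{Harrison1975}. Describing tensor factors by commuting algebras is standard in quantum information \citep{Zanardi2004}, and \citet{Gross2010} prove a related rigidity result for particular product state spaces. The first half of the proof of Theorem~\ref{th:cont} is akin to unique factorization of relations \citep{McKenzie1971} and to the use of axis-aligned discontinuities by \citet{BarinPacela2024}.

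\section{Discussion}
\label{sec:discussion}

\paragraph{Implications and scope.}
Imperfect sharing, discreteness and dependence are often treated as obstacles to identifiability. In model~\eqref{eq:model}, each plays a positive role. Noise that acts separately on each factor singles out a coordinate system. Discreteness gives the critic finite rank, which exposes that system even for Gaussian noise. Dependence distinguishes variation of a factor from variation of its noise. The theorems also give a factor an operational meaning: it is a smallest part of the shared information that is corrupted independently of the rest.

\paragraph{Limitations and outlook.}
Our results concern population laws. We give no finite-sample guarantees or experiments. The critic must be optimal among all critics, which a cosine similarity of fixed dimension need not achieve. The discrete procedure works in dimension $R$, which is exponential in $n$, and requires every configuration to be possible. Theorem~\ref{th:cont} uses the boundary of the support, so estimation may be slow. We do not treat models that combine the two regimes, nor continuous factors with unbounded noise. The Gaussian example shows that the latter case has exceptions, and classifying them remains open.

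\section{Conclusion}

We have studied multimodal data in which dependent factors are shared only through noise. For finitely valued factors with connected and prime sensors, and for continuous factors with bounded noise, two modalities determine the number of factors, the information each sensor carries about its factor, and the Markov equivalence class of a faithful causal graph. All of this can be obtained from an optimal contrastive critic, whatever the mixing functions.

\begin{thebibliography}{99}\small
\bibitem[Allman et al.(2009)]{Allman2009} E.~Allman, C.~Matias, J.~Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.
\bibitem[Barin-Pacela et al.(2024)]{BarinPacela2024} V.~Barin-Pacela, K.~Ahuja, S.~Lacoste-Julien, P.~Vincent. On the identifiability of quantized factors. \emph{CLeaR}, 2024.
\bibitem[Benhamza et al.(2026)]{Benhamza2026} M.~Benhamza, M.~Clausel, M.~Tami. Identifiable multimodal causal representation learning under partial latent sharing. arXiv:2605.19135, 2026.
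\bibitem[Brehmer et al.(2022)]{Brehmer2022} J.~Brehmer, P.~de Haan, P.~Lippe, T.~Cohen. Weakly supervised causal representation learning. \emph{NeurIPS}, 2022.
\bibitem[Chang(1996)]{Chang1996} J.~Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Math. Biosci.} 137, 1996.
\bibitem[Daunhawer et al.(2023)]{Daunhawer2023} I.~Daunhawer, A.~Bizeul, E.~Palumbo, A.~Marx, J.~Vogt. Identifiability results for multimodal contrastive learning. \emph{ICLR}, 2023.
\bibitem[Gresele et al.(2019)]{Gresele2019} L.~Gresele, P.~Rubenstein, A.~Mehrjou, F.~Locatello, B.~Sch\"olkopf. The incomplete Rosetta Stone problem: identifiability results for multi-view nonlinear ICA. \emph{UAI}, 2019.
\bibitem[Gross et al.(2010)]{Gross2010} D.~Gross, M.~M\"uller, R.~Colbeck, O.~Dahlsten. All reversible dynamics in maximally nonlocal theories are trivial. \emph{Phys. Rev. Lett.} 104, 2010.
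\bibitem[Gu(2022)]{Gu2022} Y.~Gu. Blessing of dependence: identifiability and geometry of discrete models with multiple binary latent variables. arXiv:2203.04403, 2022.
\bibitem[Han et al.(2026)]{Han2026} Z.~Han, S.~Matthes, H.~Shen. Provable subspace identification of nonlinear multi-view CCA. arXiv:2602.23785, 2026.
\bibitem[Harrison(1975)]{Harrison1975} D.~Harrison. A Grothendieck ring of higher degree forms. \emph{J. Algebra} 35, 1975.
\bibitem[Hu and Schennach(2008)]{Hu2008} Y.~Hu, S.~Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 2008.
\bibitem[Hyv\"arinen and Pajunen(1999)]{Hyvarinen1999} A.~Hyv\"arinen, P.~Pajunen. Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks} 12, 1999.
\bibitem[Kivva et al.(2021)]{Kivva2021} B.~Kivva, G.~Rajendran, P.~Ravikumar, B.~Aragam. Learning latent causal graphs via mixture oracles. \emph{NeurIPS}, 2021.
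\bibitem[Kivva et al.(2022)]{Kivva2022} B.~Kivva, G.~Rajendran, P.~Ravikumar, B.~Aragam. Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022.
\bibitem[Kruskal(1977)]{Kruskal1977} J.~Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. \emph{Linear Algebra Appl.} 18, 1977.
\bibitem[Langberg and Schulman(2010)]{Langberg2010} M.~Langberg, L.~Schulman. Universal $\varepsilon$-approximators for integrals. \emph{SODA}, 2010.
\bibitem[Ma and Collins(2018)]{Ma2018} Z.~Ma, M.~Collins. Noise contrastive estimation and negative sampling for conditional models. \emph{EMNLP}, 2018.
\bibitem[Matthes et al.(2023)]{Matthes2023} S.~Matthes, Z.~Han, H.~Shen. Towards a unified framework of contrastive learning for disentangled representations. \emph{NeurIPS}, 2023.
\bibitem[McKenzie(1971)]{McKenzie1971} R.~McKenzie. Cardinal multiplication of structures with a reflexive relation. \emph{Fund. Math.} 70, 1971.
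\bibitem[Morioka and Hyv\"arinen(2024)]{Morioka2024} H.~Morioka, A.~Hyv\"arinen. Causal representation learning made identifiable by grouping of observational variables. \emph{ICML}, 2024.
\bibitem[Sprekeler et al.(2014)]{Sprekeler2014} H.~Sprekeler, T.~Zito, L.~Wiskott. An extension of slow feature analysis for nonlinear blind source separation. \emph{JMLR} 15, 2014.
\bibitem[Sun et al.(2025)]{Sun2025} Y.~Sun, L.~Kong, G.~Chen, et al. Causal representation learning from multimodal biomedical observations. \emph{ICLR}, 2025.
\bibitem[van den Oord et al.(2018)]{Oord2018} A.~van den Oord, Y.~Li, O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem[von K\"ugelgen et al.(2021)]{Kuegelgen2021} J.~von K\"ugelgen, Y.~Sharma, L.~Gresele, et al. Self-supervised learning with data augmentations provably isolates content from style. \emph{NeurIPS}, 2021.
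\bibitem[Yao et al.(2024)]{Yao2024} D.~Yao, D.~Xu, S.~Lachapelle, et al. Multi-view causal representation learning with partial observability. \emph{ICLR}, 2024.
\bibitem[Zanardi et al.(2004)]{Zanardi2004} P.~Zanardi, D.~Lidar, S.~Lloyd. Quantum tensor product structures are observable induced. \emph{Phys. Rev. Lett.} 92, 2004.
\bibitem[Zheng et al.(2025)]{Zheng2025} Y.~Zheng, Y.~Liu, J.~Yao, Y.~Hu, K.~Zhang. Nonparametric factor analysis and beyond. \emph{AISTATS}, 2025.
\end{thebibliography}

\appendix
\section{Theory}
\label{app:theory}

\subsection{Proof of Lemma~\ref{lem:critic}}

Shuffle $x_1^1,\dots,x_1^K$. Up to the factor $1/2$, the first term of $\mathcal L$ is the cross-entropy for guessing which candidate is the partner of $x_2=x_2^1$. The true posterior of candidate $k$ is proportional to $\kappa(x_1^k,x_2)$. Hence $\kappa$ minimizes this term, with a finite value, and likewise the second term. An optimal $h$ must minimize both terms, so it reproduces the true posterior almost surely.

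The shuffled sample has density $K^{-1}\sum_k\kappa(x_1^k,x_2)$ with respect to $P_1^{\otimes K}\otimes P_2$. Thus, for almost every tuple with $\kappa(x_1^1,x_2)>0$, we have $h(x_1^1,x_2)>0$ and
\[
\frac{h(x_1^2,x_2)}{h(x_1^1,x_2)}=\frac{\kappa(x_1^2,x_2)}{\kappa(x_1^1,x_2)}.
\]
By Fubini's theorem, $h(\cdot,x_2)$ is a positive multiple of $\kappa(\cdot,x_2)$ for almost every $x_2$. The claim follows from $\int\kappa(\cdot,x_2)\,dP_1=1$. \qed

\subsection{Proof of Theorem~\ref{th:factors}}
\label{app:factors}

We treat $x=x_1$. Absorb $m_1$ into the first reading, which does not change its likelihood vector. Since $f_1$ is injective, we may identify $x$ with $(s_1,\dots,s_n)$.

Steps 1--5 define the procedure using only observable quantities and compute its result in terms of the model. Primality is used only in Step 5. Step 6 compares the true model with a rival.

\paragraph{Step 1: The span of the critic.}
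Let $\mu_z=\bigotimes_i k_i(\cdot\mid z_i)$ be the law of $x$ given $z$, and let $\tilde\mu_z$ be the law of $x_2$ given $z$. Both families are linearly independent by Assumption~\ref{as:discrete}. Let $V$ be the smallest linear space of signed measures that contains $\kappa(\cdot,x_2)P_1$ for almost every $x_2$. By Lemma~\ref{lem:critic}, it is determined by any optimal critic and the marginals. We have
\[
\kappa(\cdot,x_2)P_1=\sum_z P(z\mid x_2)\,\mu_z.
\]
If $\sum_z w_zP(z\mid x_2)=0$ almost surely, then $\sum_z w_zp(z)\tilde\mu_z=0$, so $w=0$. The posterior vectors are therefore not confined to a proper subspace, and $\mu=(\mu_z)_z$ is a basis of $V$.

\paragraph{Step 2: A reweighting that makes the readings independent.}
Choose any basis of $V$ and a finite measure $\nu$ equivalent to $P_1$. Let $g(x)\in\R^R$ be the vector of densities of the basis with respect to $\nu$, and put
\[
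e(x)=\max\Big\{|\langle w,g(x)\rangle|:\ w\in\R^R,\ \int|\langle w,g\rangle|\,d\nu\le1\Big\}.
\]
This is a norm of $g(x)$. It is integrable, and it is positive almost everywhere because $P_1\in V$. Let $\rho$ be the probability measure proportional to $e\,\nu$. It is equivalent to $P_1$ and depends on neither the basis nor $\nu$.

To compute $\rho$, take the basis $\mu$ and $\nu=\bigotimes_i\nu_i$, where $\nu_i=\sum_a k_i(\cdot\mid a)$. Then $g=\bigotimes_i\ell_i$. Define $e_i$ from $\ell_i$ and $\nu_i$ in the same way. Restricting $w$ to tensor products gives $e\ge\prod_i e_i$. Conversely, every $w_i\in\R^{r_i}$ satisfies
\[
|\langle w_i,\ell_i(s_i)\rangle|\le e_i(s_i)\int|\langle w_i,\ell_i\rangle|\,d\nu_i .
\]
Applying this in each coordinate in turn gives $|\langle w,g(x)\rangle|\le\prod_ie_i(s_i)\int|\langle w,g\rangle|\,d\nu$ for every $w\in\R^R$. Hence $e=\prod_ie_i$, and $s_1,\dots,s_n$ are independent under $\rho$.

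All expectations below are under $\rho$. Elements of $V$ have bounded densities with respect to $\rho$. Let $\phi(x)\in\R^R$ list an orthonormal basis of these densities in $L^2(\rho)$, and put $u=\phi/|\phi|$. The vector $\phi$ is unique up to a constant orthogonal matrix, and the remaining steps are equivariant under such matrices. For the analysis, we may therefore whiten each $\ell_i/e_i$ separately and assume
\begin{equation}\label{eq:phi}
\phi=\phi_1\otimes\dots\otimes\phi_n,\qquad \phi_i=\Lambda_i\ell_i/e_i,\qquad \E\,\phi_i\phi_i^\top=I,
\end{equation}
with independent $\phi_i$ and invertible $\Lambda_i$. Write $u_i=\phi_i/|\phi_i|$.

\paragraph{Step 3: Matrices that act on one factor at a time.}
Give $\cM=\End(\R^R)$ the inner product $\tr(M^\top N)$. Let $\cM_i\cong\End(\R^{r_i})$ be the subalgebra that acts only on the $i$-th tensor factor. Define an operator on $\cM$ by
\[
S(M)=\E\big[(u^\top Mu)\,\phi\phi^\top\big].
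\]
It is self-adjoint, its range consists of symmetric matrices, and $S(I)=I$. By Cauchy--Schwarz,
\[
0\le\langle M,S(M)\rangle=\E\frac{(\phi^\top M\phi)^2}{|\phi|^2}\le\E|M\phi|^2=\langle M,M\rangle,
\]
with equality on the right exactly when $\phi$ is almost surely an eigenvector of $M$. The same statements hold for the operators $S_i$ built from $\phi_i$, and independence gives $S=\bigotimes_iS_i$. Consequently,
\begin{equation}\label{eq:simple}
\text{$1$ is a simple eigenvalue of $S$}\iff\text{every sensor of this modality is connected.}
\end{equation}

Let $1=\lambda_0>\dots>\lambda_b>0$ be the distinct positive eigenvalues of $S$, with eigenspaces $E_0=\R I,E_1,\dots,E_b$. Let $\cA_l$ be the algebra generated by $E_0,\dots,E_l$, and let $\Pi_l$ be the orthogonal projection onto it. Define
\[
W=\sum_{l=1}^b(\mathrm{id}-\Pi_{l-1})E_l.
\]
Each $\cA_l$ contains $I$ and is closed under transposition, so $W$ consists of symmetric traceless matrices. We claim that
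\begin{equation}\label{eq:W}
W=W_1\oplus\dots\oplus W_n,\quad\text{where $W_i\subset\cM_i$, and $W_i$ together with $I$ generates $\cM_i$.}
\end{equation}

Every eigenvalue of $S_i$ is an eigenvalue of $S$. Let $E_{i,l}$ be the eigenspace of $S_i$ for $\lambda_l$, possibly zero, and define $\cA_{i,l}$ and $\Pi_{i,l}$ accordingly. The space $E_l$ is spanned by tensor products of eigenvectors of the $S_i$ whose eigenvalues multiply to $\lambda_l$. Each of these eigenvalues is at least $\lambda_l$. Since also $E_{i,l}\subseteq E_l$, we obtain $\cA_l=\bigotimes_i\cA_{i,l}$ and $\Pi_l=\bigotimes_i\Pi_{i,l}$.

Consider one of the products that span $E_l$, with $l\ge1$. If at least two of its eigenvalues are below $1$, then all of them exceed $\lambda_l$, and the product lies in $\cA_{l-1}$. Otherwise, connectedness makes all but one of its tensor factors scalar, and it lies in some $E_{i,l}$. Therefore $W=\sum_iW_i$ with
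\[
W_i=\sum_{l=1}^b(\mathrm{id}-\Pi_{i,l-1})E_{i,l}\subset\cM_i.
\]
The $W_i$ are mutually orthogonal because their elements are traceless.

By induction on $l$, the algebra generated by $W_i$ and $I$ contains $\cA_{i,l}$. It thus contains the range of $S_i$. The kernel of $S_i$ consists of the matrices $M$ with $\phi_i^\top M\phi_i=0$ almost surely, so $\phi_i\phi_i^\top$ lies in that range almost surely. A matrix that commutes with the range therefore has $\phi_i$ as an eigenvector almost surely, and is scalar by connectedness. A unital real matrix algebra that is closed under transposition equals its double commutant. The generated algebra is thus all of $\cM_i$, which proves \eqref{eq:W}.

\paragraph{Step 4: Splitting $W$ into commuting parts.}
Write $[M,N]=MN-NM$ and $[M,N,L]=[[M,N],L]$. By \eqref{eq:W}, a traceless matrix that commutes with all of $W$ is zero. Hence, for $M,N\in W$,
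\begin{equation}\label{eq:nondeg}
[M,N,W]=0\ \Rightarrow\ [M,N]=0,\qquad [M,W,W]=0\ \Rightarrow\ M=0.
\end{equation}
Let $\Gamma$ be the space of self-adjoint maps $C:W\to W$ that solve the linear system
\[
[CM,N,L]=[M,CN,L]=[M,N,CL]\qquad(M,N,L\in W).
\]
The orthogonal projection onto $W_i$ belongs to $\Gamma$: since different $W_i$ commute, all three expressions equal the bracket of the $W_i$-components of $M,N,L$. For $C_1,C_2\in\Gamma$,
\[
[C_1C_2M,N,L]=[C_2M,C_1N,L]=[M,C_1N,C_2L]=[C_1M,N,C_2L]=[C_2C_1M,N,L],
\]
so $C_1C_2=C_2C_1$ by \eqref{eq:nondeg}. Thus $W$ is the orthogonal sum of the joint eigenspaces $U_1,\dots,U_q$ of $\Gamma$. Each of them lies in exactly one $W_i$. The nonempty sets $J_i=\{a:U_a\subseteq W_i\}$ therefore partition $\{1,\dots,q\}$.

If $M$ and $N$ belong to different joint eigenspaces, some $C\in\Gamma$ has different eigenvalues on them. The defining equations give $[M,N,W]=0$, so $M$ and $N$ commute.

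\paragraph{Step 5: Grouping the parts into factors.}
For $J\subseteq\{1,\dots,q\}$, let $\cB_J$ be the algebra generated by $I$ and the $U_a$ with $a\in J$. It is closed under transposition, and $\cB_{J_i}=\cM_i$. Consider the random linear functional $\omega(M)=u^\top Mu$. Call $J$ \emph{separating} if
\begin{enumerate}[(a)]
\item almost surely, $\omega(MN)=\omega(M)\omega(N)$ for all $M\in\cB_J$ and $N\in\cB_{J^c}$, and
\item the restrictions of $\omega$ to $\cB_J$ and to $\cB_{J^c}$ are independent under $\rho$.
\end{enumerate}
By \eqref{eq:phi}, every union of sets $J_i$ is separating. We show that there are no others.

Suppose that $J$ is separating and that $J_i\cap J$ and $J_i\setminus J$ are both nonempty. Regard $\cB^1=\cB_{J_i\cap J}$ and $\cB^2=\cB_{J_i\setminus J}$ as algebras on $\R^{r_i}$. They commute, and their products span $\End(\R^{r_i})$. Fix a sample at which (a) holds, let $w$ be the value of $u_i$ there, and put $H_1=\cB^1w$ and $H_2=\cB^2w$. For $M_1,M_2\in\cB^1$ and $N_1,N_2\in\cB^2$, property (a) gives
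\[
\langle M_1N_1w,M_2N_2w\rangle=\omega(M_1^\top M_2N_1^\top N_2)=\langle M_1w,M_2w\rangle\langle N_1w,N_2w\rangle.
\]
Hence $Mw\otimes Nw\mapsto MNw$ defines an isometry of $H_1\otimes H_2$ onto $\R^{r_i}$. In these coordinates, $\cB^1$ acts only on $H_1$ and $\cB^2$ only on $H_2$. Since their products span all matrices, $\cB^1=\End(H_1)\otimes I$ and $\cB^2=I\otimes\End(H_2)$. Both algebras contain nonzero traceless matrices, so $\dim H_1,\dim H_2\ge2$.

Property (a) now says that $u_iu_i^\top$ is almost surely the tensor product of its two partial traces. These must have rank one, so $u_i=a_1\otimes a_2$. The lines $\R a_1$ and $\R a_2$ are determined by the restrictions of $\omega$ to $\cB^1$ and $\cB^2$, and are independent under $\rho$ by (b). As $u_i\propto\Lambda_i\ell_i$, this contradicts primality.

The minimal nonempty separating sets are therefore exactly $J_1,\dots,J_n$. The procedure returns their number, the integers $r_i=(\dim\cB_{J_i})^{1/2}$, and the restrictions of $\omega$ to the algebras $\cB_{J_i}$. Once $\cB_{J_i}$ is identified with $\End(\R^{r_i})$ compatibly with transposition, the $i$-th restriction is $u_iu_i^\top$, up to an orthogonal change of basis that we absorb into $\Lambda_i$. This matrix encodes the line $\R\,\Lambda_i\ell_i$, which determines $\ell_i$ because its entries add up to one. This proves (i).

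\paragraph{Step 6: Comparison with a rival.}
A rival that satisfies Assumption~\ref{as:discrete} leads to the same $V$, $\rho$ and $S$. By \eqref{eq:simple}, its sensors in this modality are connected. Steps 3 and 4 therefore apply to it and give a partition $J'_1,\dots,J'_{n'}$ of $\{1,\dots,q\}$ into nonempty sets. These sets are separating, by the rival's version of \eqref{eq:phi}. By Step 5, $J'_j=\bigcup_{i\in B_j}J_i$ for a partition $B_1,\dots,B_{n'}$.

Let $O$ be the orthogonal matrix with $\bigotimes_j\phi'_j=O\bigotimes_i\phi_i$. We have shown that conjugation by $O$ maps $\End(\bigotimes_{i\in B_j}\R^{r_i})$ onto $\End(\R^{r'_j})$ for each $j$. An isomorphism of full matrix algebras is conjugation by an invertible matrix, say $O_j$. Then $O^{-1}\bigotimes_jO_j$ commutes with all matrices, so $O$ is a multiple of $\bigotimes_jO_j$. Here the true factors are arranged according to the partition.

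Up to constants, $d\mu/d\rho=\bigotimes_i\Lambda_i^{-1}\phi_i$, and likewise for the rival. Hence there are invertible matrices $T_j$ with
\begin{equation}\label{eq:T}
\mu'=\Big(\bigotimes_jT_j\Big)\mu.
\end{equation}
Taking densities gives (ii). Taking total masses gives $\one=\bigotimes_jT_j\one$, so we may rescale the $T_j$ to have $T_j\one=\one$ for every $j$. \qed

\subsection{Proof of Theorem~\ref{th:causal}}

\paragraph{Step 1: The pairing between the modalities.}
Theorem~\ref{th:factors}(ii) gives $n'\le n$. If the rival satisfies Assumption~\ref{as:sensor}, exchanging the roles of the two models gives $n'\ge n$. Thus $n'=n$ in either case, and all sets $B_j$ are singletons. Order the rival's factors so that factor $j$ corresponds to true factor $j$ in modality 1. In modality 2, it corresponds to true factor $\sigma(j)$ for some permutation $\sigma$.

Let $T=\bigotimes_jT_j$ and $\tilde T=\bigotimes_j\tilde T_j$ be the matrices in \eqref{eq:T} for the two modalities. Put $D=\diag(p)$ and $D'=\diag(p')$. The law of $(x_1,x_2)$ is $\mu^\top D\tilde\mu=\mu'^\top D'\tilde\mu'$. By linear independence,
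\begin{equation}\label{eq:D}
D=T^\top D'\tilde T,\quad\text{that is,}\quad p(z)\,1_{\{z=w\}}=\sum_a p'(a)\prod_jT_j(a_j,z_j)\,\tilde T_j(a_j,w_{\sigma(j)}).
\end{equation}
Suppose that $k=\sigma(j)\ne j$. Fix all variables except $z_j$ and $w_k$, and view both sides as $r_j\times r_k$ matrices. The right side always lies in the $r_j$-dimensional space of matrices $T_j^\top\Delta\tilde T_j$ with $\Delta$ diagonal. On the left, take the coordinates of $z$ and $w$ outside $\{j,k\}$ equal. The result is a positive multiple of the matrix unit at position $(w_j,z_k)$, and this position is arbitrary. These matrices span a space of dimension $r_jr_k>r_j$, a contradiction. So $\sigma$ is the identity, which proves (i).

\paragraph{Step 2: The law of the factors.}
Let $\mathcal D_i$ be the span of the $r_i\times r_i$ matrices $\diag(p(\cdot,z_{-i}))$, and let $\Delta_i$ be the diagonal matrix of the marginal law of $z_i$. Contract \eqref{eq:D} over all variables other than $z_i,w_i$. Using arbitrary weights and the invertibility of the other $T_j,\tilde T_j$ gives $\mathcal D_i=T_i^\top\mathcal D'_i\tilde T_i$. Using unit weights and $T_j\one=\tilde T_j\one=\one$ gives $\Delta_i=T_i^\top\Delta'_i\tilde T_i$. Hence
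\[
\mathcal D_i\Delta_i^{-1}=T_i^\top\big(\mathcal D'_i\Delta_i'^{-1}\big)(T_i^\top)^{-1}.
\]
The space on the left is spanned by the matrices $\diag(p(z_{-i}\mid\cdot))$ and contains $I$. It generates the algebra of diagonal matrices that are constant on twin classes. The minimal idempotents of this algebra are the diagonal indicators $I_\xi$ of the classes $\xi$. The same is true for the rival. There is therefore a bijection $\xi\mapsto\xi'$ between the classes such that $I_\xi T_i^\top=T_i^\top I_{\xi'}$. Comparing ranks shows that it preserves their sizes.

For a tuple of classes $(\xi_1,\dots,\xi_n)$, equations \eqref{eq:T} and \eqref{eq:D} now give
\[
\mu^\top\Big(\bigotimes_iI_{\xi_i}\Big)D\tilde\mu=\mu'^\top\Big(\bigotimes_iI_{\xi'_i}\Big)D'\tilde\mu'.
\]
The two sides are the laws of $(x_1,x_2)$ restricted to the events $\bar z=(\xi_i)_i$ and $\bar z'=(\xi'_i)_i$. If $p$ has no distinct twins, all classes in both models are singletons. This proves (iii).

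\paragraph{Step 3: Conditional independences.}
The ratio $p(z)/\prod_ip(z_i)$ does not change when a coordinate is replaced by a twin, so it is a function of $\bar z$. Summation gives
\[
p(z_A)=p(\bar z_A)\prod_{i\in A}p(z_i\mid\bar z_i)\qquad\text{for every }A.
\]
For disjoint $A,B,C$, the product terms cancel from the equation $p(z_{A\cup B\cup C})p(z_C)=p(z_{A\cup C})p(z_{B\cup C})$. Thus $z$ and $\bar z$ satisfy the same conditional independences, and so do $z'$ and $\bar z'$. Part (ii) follows from (iii). \qed

\subsection{Proof of Theorem~\ref{th:cont}}

Write $s=s^1$ and $t=s^2$. Both have laws equivalent to Lebesgue measure on $\R^n$. The values of $z_i$ compatible with the readings $y_i=(s_i,t_i)$ form the interval
\[
Z_i(y_i)=\big((\beta^1_i)^{-1}(s_i),(\alpha^1_i)^{-1}(s_i)\big)\cap\big((\beta^2_i)^{-1}(t_i),(\alpha^2_i)^{-1}(t_i)\big).
\]
It is nonempty exactly on the strip $\Omega_i=\{a_i(s_i)<t_i<b_i(s_i)\}$, where $a_i=\alpha_i^2\circ(\beta_i^1)^{-1}$ and $b_i=\beta_i^2\circ(\alpha_i^1)^{-1}$ are increasing homeomorphisms with $a_i<b_i$. The density $\kappa$ exists. Since $p>0$, it satisfies, almost everywhere,
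\[
\kappa(x_1,x_2)>0\iff t\in Q(s):=\prod_i\big(a_i(s_i),b_i(s_i)\big).
\]

\paragraph{Step 1: The readings are identified up to a homeomorphism.}
Consider the metric space of events for $x_2$ modulo null sets, with distance $P_2(A\triangle B)$. The map $s\mapsto\mathcal E(s)=\{x_2:t\in Q(s)\}$ is continuous and injective. Its values are not null, and they tend to $\emptyset$ as $|s|\to\infty$. It therefore extends to an embedding of the one-point compactification of $\R^n$. Since $s$ has full support, the image is the support of the law of the random event $\{\kappa(x_1,\cdot)>0\}$. This support is the same for the rival.

Consequently $F=\mathcal E'^{-1}\circ\mathcal E$ is a homeomorphism $\R^n\to\R^{n'}$, and $s'=F(s)$ almost surely. By symmetry, $t'=G(t)$ almost surely for a homeomorphism $G$. For every $s$, the identity $\mathcal E(s)=\mathcal E'(F(s))$ says that $Q(s)$ and $G^{-1}(Q'(F(s)))$ agree up to a Lebesgue null set. Each of these sets is the interior of its closure, so they are equal:
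\begin{equation}\label{eq:boxes}
G(Q(s))=Q'(F(s))\qquad\text{for all }s\in\R^n.
\end{equation}

\paragraph{Step 2: The homeomorphisms act component-wise.}
Call an open box $\prod_i(c_i,d_i)$ small if $d_i<b_i(a_i^{-1}(c_i))$ for all $i$. Every point has a neighborhood in which all boxes are small. A small box is the intersection of $Q((a_i^{-1}(c_i))_i)$ and $Q((b_i^{-1}(d_i))_i)$. By \eqref{eq:boxes}, its image under $G$ is a box.

A sufficiently short closed axis-parallel segment is an intersection of small boxes. Its image is thus a compact product of intervals that is homeomorphic to a segment. A product with two nondegenerate sides has no cut point, so the image is an axis-parallel segment. Using overlapping segments, we see that $G$ maps axis-parallel lines into axis-parallel lines. The same holds for $G^{-1}$, so $G$ induces a bijection between such lines.

Let $\epsilon_i$ be the $i$-th unit vector. The vector $G(t+\epsilon_i)-G(t)$ is nonzero, lies on a coordinate axis and is continuous in $t$. That axis therefore does not depend on $t$. The resulting map between the axes of $\R^n$ and $\R^{n'}$ is a bijection, as one sees from the lines through a single point. After reordering the rival's factors, $G(t)=(G_1(t_1),\dots,G_n(t_n))$ with homeomorphisms $G_i$.

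The $i$-th side of $Q'(s')$ determines $s'_i$. By \eqref{eq:boxes}, we thus have $F(s)=(F_1(s_1),\dots,F_n(s_n))$ in the same order. This proves (i). Moreover, the homeomorphism $H_i=(F_i,G_i)$ of $\R^2$ maps $\Omega_i$ onto $\Omega'_i$.

\paragraph{Step 3: The boundary of the support reveals the dependence.}
For $A\subseteq\{1,\dots,n\}$, put $c_A(z_A)=p_A(z_A)/\prod_{i\in A}p_i(z_i)$, with $c_\emptyset=1$. By Bayes' rule, the law of $y_A$ has density
\[
\gamma_A(y_A)=\int c_A(z_A)\prod_{i\in A}P(dz_i\mid y_i)
\]
with respect to the product of the laws of the $y_i$. This is an average of $c_A$ over $\prod_{i\in A}Z_i(y_i)$. The rival has the analogous formula. Since $y'_i=H_i(y_i)$, we have $\gamma_A(y_A)=\gamma'_A((H_i(y_i))_{i\in A})$ almost everywhere, and hence on a dense subset of $\prod_{i\in A}\Omega_i$.

The boundary of $\Omega_i$ has two connected components, parametrized homeomorphically by
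\[
z_i\mapsto(\alpha^1_i(z_i),\beta^2_i(z_i))\qquad\text{and}\qquad z_i\mapsto(\beta^1_i(z_i),\alpha^2_i(z_i)).
\]
When $y_i\in\Omega_i$ approaches either boundary point with parameter $z_i$, the interval $Z_i(y_i)$ shrinks to $z_i$. The map $H_i$ sends the first component onto one of the two boundary components of $\Omega'_i$. In terms of the parameters, it is a homeomorphism $\psi_i$ of $\R$ that does not depend on $A$. Let each $y_i$ approach the first component, with $y_A$ in the dense subset above. Continuity of $c_A$ and $c'_A$ gives
\begin{equation}\label{eq:c}
c_A(z_A)=c'_A\big((\psi_i(z_i))_{i\in A}\big)\qquad\text{for all $A$ and $z_A$.}
\end{equation}
For disjoint $A,B,C$, the vectors $z_A$ and $z_B$ are independent given $z_C$ exactly when $c_{A\cup B\cup C}\,c_C=c_{A\cup C}\,c_{B\cup C}$. This proves (ii).

\paragraph{Step 4: The law of the factors.}
Let $\nu_i$ be the law of $\psi_i^{-1}(z'_i)$. Write $c$ and $c_{-i}$ for the ratios of all factors and of all factors except $i$. By \eqref{eq:c},
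\[
\int c(z)\,\nu_i(dz_i)=c'_{-i}\big((\psi_k(z_k))_{k\ne i}\big)=c_{-i}(z_{-i})=\int c(z)\,p_i(z_i)\,dz_i.
\]
Multiplication by $\prod_{k\ne i}p_k(z_k)$ turns the integrand $c(z)$ into $p(z_{-i}\mid z_i)$. The injectivity assumption gives $\nu_i=p_i\,dz_i$. By \eqref{eq:c}, the vector $(\psi_i^{-1}(z'_i))_i$ has density $c$ with respect to $\bigotimes_i\nu_i$. Its law is therefore $p$, which proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:sensors}}

(i) A nontrivial linear combination of the densities is analytic and not identically zero, so it has countably many zeros. Hence $\ell(s)$ lies in a given proper subspace for only countably many $s$, an event of probability zero. A nonscalar matrix has finitely many eigenspaces, all proper, so the sensor is connected.

Suppose that $T\ell=a\otimes b$ as in Assumption~\ref{as:sensor}(ii). For each fixed $a_0$, only countably many $s$ satisfy $T\ell(s)\in a_0\otimes\R^{d_2}$. Given $\R a$, the line $\R b$ thus lies in a countable set. By independence, its law has an atom $\R b_0$. Then $T\ell$ lies in the proper subspace $\R^{d_1}\otimes b_0$ with positive probability, a contradiction.

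(ii) Suppose that all values of $\ell$ are eigenvectors of $M$. Choose $r$ of them as a basis, in which $M$ is diagonal. Any further value has no zero coordinate in this basis, so all diagonal entries coincide. Thus the sensor is connected.

Suppose that $T\ell=a\otimes b$ with independent lines. Then every value of $\R a$ occurs together with every value of $\R b$. If $\R a$ took more than $d_1$ values, fixing $\R b$ would give $d_1+1\le r$ linearly dependent values of $\ell$. So $\R a$ takes at most $d_1$ values, and likewise $\R b$ at most $d_2$. Then $\ell$ takes at most $d_1d_2=r$ values, a contradiction. \qed

\end{document}
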